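# A Decidability Trichotomy for Opacity and Diagnosability Under Order-Insensitive Finite-State Synchronization Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete event system whose observation sites store what they see and send it to a coordinator at synchronizations. Opacity is known to be verifiable when a site requests a synchronization as soon as its buffer reaches a fixed length. We consider strategies in which requests are computed from the buffers by arbitrary finite automata, so that buffers may be unbounded. We assume that the strategy is *order-insensitive*: the local records determine whether a synchronization has been triggered. This holds whenever a single request suffices. For every fixed strategy of this kind, with the plant as input, exactly one of three cases occurs. In the first, opacity is in PSPACE and diagnosability is decidable in polynomial time, as under centralized observation. In the second, diagnosability is decidable and opacity is not. In the third, both are undecidable. Two patterns of cycles in the strategy determine the case, and both can be detected effectively.

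## I. Introduction

A networked plant is usually watched by several sites, whose records are combined from time to time. For a discrete event system, the combined records give the order of events at each site, but generally not their order across sites. Whether a fault can be detected (diagnosability [2]) and whether a secret stays hidden (opacity [3]) therefore depend on when the records are combined.

If every observation is reported at once, the problems are centralized. Diagnosability is then decidable in polynomial time [4], and opacity is PSPACE-complete [5]. If local records are compared without any timing information, joint observability and diagnosability are undecidable [6], [7]. Recent work also finds undecidability for one-bit local decisions fused by exclusive-or [8], and obtains decidable observation-consistency conditions by bounding the drift between two projections [9].

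The decentralized observation-based (DO-based) protocol [1], [10], [11] lies between these extremes. Each site decides from its buffer whether to request a synchronization, at which all buffers are sent to the coordinator and emptied. Sun, Hadjicostis, and Li [1] treat the strategy in which site $i$ makes a request after $\kappa_i$ observations. They collect all possible transmissions in a finite complete synchronizing sequence (CSS) structure and use it to verify opacity. Their Remark 1 suggests that the approach adapts to any finite-state strategy. However, a rule computed by a finite automaton, such as "report when an alarm is seen," need not bound the buffer, and the CSS structure can then be infinite. This raises the question of which synchronization strategies admit verification at all.

The closest results come from the theory of traces [12]. Aalbersberg and Hoogeboom [13] showed that inclusion of regular trace languages is decidable exactly when the independence graph is a disjoint union of cliques. They also showed that their disjointness is decidable exactly when this graph has no induced path or cycle on four vertices. Related classifications hold for graph groups [14], [15]. In our setting, these results concern one strategy per architecture, namely waiting for a common end marker. Other strategies restrict which behaviors fit between two synchronizations, and the architecture alone no longer gives the answer.

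This paper classifies all order-insensitive finite-state strategies, for any number of sites and any overlap of their event sets. The strategy is fixed and the plant is the input. "Opacity" refers to either of the two notions of [1].

| Type | Patterns in the strategy | Opacity | Diagnosability |
|---|---|---|---|
| I | no relay and no flanked fork | in PSPACE | polynomial time |
| II | a flanked fork, but no relay | undecidable | decidable |
| III | a relay | undecidable | undecidable |

A *flanked fork* is a repeatable choice that runs beside an independent cycle. A *relay* is a recurring sequence of cycles, each of which can run beside the next. A relay can cause undecidability even when no repeatable choice runs beside any cycle (Example 2).

Section II introduces the model. The contributions are as follows.

- Section III defines the two patterns and proves the main structural result. Without a relay, the behavior between synchronizations splits into bounded products of simpler behaviors, at points that no reordering can move far.
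- Section IV derives the verification algorithms, proves the matching undecidability results, and shows that the type is computable.

Section V concludes. Several tools are borrowed. Undecidability for flanked forks rests on Ibarra's theorem [16]. Passing a counter between independent events and the induction with semilinear sets follow [13], [14]. Simulating a bounded lag in a finite control is classical [17]. The new ingredients are the relay criterion and the proof that the two patterns are the only obstructions.

## II. Preliminaries

### A. System Model

A plant is a nondeterministic finite automaton (NFA) $G=(X,E,\delta,X_0)$ with generated language $L(G)$. Site $i\in\{1,\dots,m\}$ observes $E_i\subseteq E$ through the natural projection $P_i$. Let $\Sigma=\bigcup_iE_i$. We call elements of $E^*$ *strings* and elements of $\Sigma^*$ *words*. The set of events in a word $w$ is $\operatorname{alph}(w)$.

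The *log* of $w$, called an SI-state in [1], is
$$\Lambda(w)=(P_1(w),\dots,P_m(w)).$$
Words with equal logs are *equivalent*, written $u\equiv v$. Common prefixes and suffixes can be cancelled in an equivalence. Two words, or sets of events, are *independent*, written $u\perp v$, if no site observes an event of each. In that case $uv\equiv vu$. A word is *connected* if its alphabet cannot be split into two nonempty independent parts.

The positions of a word are its *occurrences*. The *causal order* $\preceq$ is the reflexive and transitive closure of the relation "is earlier than, and shares a site with." The words equivalent to $w$ are exactly the listings of its occurrences that respect this order [12]. An *ideal* is a downward closed set of occurrences. Two sets of occurrences are *concurrent* if no element of one is comparable with an element of the other. Concurrent sets carry independent events. If $U$ and $V$ are ideals, then $U\setminus V$ and $V\setminus U$ are concurrent.

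### B. Finite-State Synchronization Strategies

**Definition 1.** A *finite-state strategy* $\Upsilon$ consists of request functions $\mathcal C_i:E_i^*\to\{0,1\}$, each computed by a deterministic finite automaton (DFA), and a rule $f:\{0,1\}^m\to\{0,1\}$. A word $w$ *triggers* if
$$f(\mathcal C_1(P_1(w)),\dots,\mathcal C_m(P_m(w)))=1.$$
It is *silent* if none of its prefixes triggers. It is a *block* if it triggers and its proper prefixes are silent. The strategy is *order-insensitive* if every word equivalent to a silent word is silent.

**Remark 1.** If $f$ is the disjunction, as in the strategy of [1], then $\Upsilon$ is order-insensitive for all request functions. Indeed, a word is then silent exactly when no prefix of any projection produces a request. Order-insensitivity also holds for every monotone $f$, such as a majority vote, if requests persist until the next synchronization.

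Throughout the paper, $\Upsilon$ is a fixed order-insensitive finite-state strategy. To exclude trivial cases, we assume that $\epsilon$ is silent and that a block exists.

The observable part of a string $s$ factors uniquely as $\beta_1\cdots\beta_nw$, where the $\beta_j$ are blocks and $w$ is silent. The coordinator receives the *DO-projection*
$$P_\Upsilon(s)=(\Lambda(\beta_1),\dots,\Lambda(\beta_n)).$$

Let $Q$ be the set of tuples of local DFA states reached by proper prefixes of blocks. Let $q_0$ be the initial tuple and $N=|Q|$. For $q\in Q$ and $\sigma\in\Sigma$, let $q\cdot\sigma$ be the successor tuple if it belongs to $Q$, and leave it undefined otherwise. A word $u$ is *readable from $q$* if $q\cdot u$ is defined, and *readable* if this holds for some $q$. A nonempty word $\ell$ with $q\cdot\ell=q$ is a *loop at $q$*.

**Lemma 1.** Let $q\in Q$.

1. If $u\equiv v$ and $q\cdot u$ is defined, then $q\cdot v=q\cdot u$.
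2. If $\ell\perp g$ and $q\cdot g$ is defined, then $\ell$ is a loop at $q$ if and only if it is a loop at $q\cdot g$.
3. If $\ell\ell'$ is a loop at $q$, with $\ell,\ell'$ nonempty and independent, then both are loops at $q$.

*Proof.* Let a silent word $w$ reach $q$. If $wu$ is a proper prefix of a block, then $wv$ is silent and reaches the same tuple. It is therefore a proper prefix of a block too, which proves 1).

In 2) and 3), readability follows from 1). The local states of the sites that observe $\ell$ are unaffected by words independent of $\ell$, and the other sites do not move when $\ell$ is read. This gives both claims. ∎

### C. Verification Problems and Known Results

For the log $\tau$ of a block, let $M(\tau)$ consist of the pairs $(x,x')$ joined by a string whose observable part is a block with log $\tau$. These relations play the role of the CSS structure. The coordinator's *estimate* after receiving $\tau_1,\dots,\tau_n$, with $n\ge0$, is the image of the unobservable reach of $X_0$ under $M(\tau_1)\cdots M(\tau_n)$.

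**Definition 2.** Let secret states $X_S$, or a set of fault events, be given.

1. For $X_S\subseteq X_0$, the plant is *initial-state opaque* (DO-ISO) if every string generated from $X_S$ has the same DO-projection as some string generated from $X_0\setminus X_S$.
2. It is *current-state-at-synchronization opaque* (DO-CSSO) if no nonempty estimate is contained in $X_S$.
3. It is *diagnosable* if, for some $d$, no string of $L(G)$ with at least $d$ events after its first fault has the same DO-projection as a fault-free string of $L(G)$.

A *linear set* has the form $b+\mathbb Np_1+\dots+\mathbb Np_r\subseteq\mathbb N^d$, and a *semilinear set* is a finite union of linear sets. The *Parikh image* of a language is the set of letter-count vectors of its words. We use the following results.

- **(K1)** Semilinear sets are effectively closed under Boolean operations, products, images under nonnegative integer matrices, sums, and additive closure. Parikh images of regular languages are effectively semilinear [18], [19].
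- **(K2)** For a fixed alphabet of size $d$, the Parikh image of an NFA can be computed in polynomial time as a union of linear sets, each with at most $d$ periods and with polynomially bounded entries [20].
- **(K3)** For regular $L,L'\subseteq\{a,b,c\}^*$, it is undecidable whether every word of $L$ has the same projection on $\{a,b\}$ and the same number of $c$'s as some word of $L'$ [16].
- **(K4)** Given a map $g$ on the positive integers with $g(x)/x$ periodic, and a number $x_0$, it is undecidable whether the orbit of $x_0$ contains $1$ [21].
- **(K5)** Two words commute exactly when they are powers of a common word. If $u,v$ do not commute, they generate a free monoid and $u^\omega\ne v^\omega$ [22].

## III. Structure of the Behavior Between Synchronizations

This section defines the two patterns and describes the readable words in their absence.

### A. Forks and Relays

**Definition 3.** A *fork at $q$* is a pair of loops $u,v$ at $q$ with $uv\not\equiv vu$. It is *flanked* if some loop at $q$ is independent of $uv$. A *double fork* consists of forks $(u,v)$ and $(u',v')$ at the same state with $uv\perp u'v'$. A word $h$ is *flanked by $\ell$* if $\ell\perp h$ and $h$ is readable from a state at which $\ell$ is a loop.

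**Definition 4.** A *relay* is a periodic sequence $(q_j,\ell_j,h_j)_{j\ge1}$ such that, for every $j$, the word $\ell_j$ is a loop at $q_j$, $q_j\cdot h_j=q_{j+1}$, and

- **(R1)** $\ell_j\perp h_j\ell_{j+1}$;
- **(R2)** for some site $i$, $P_i(\ell_j)\ne\epsilon$ and $P_i(h_{j+1})$ is not a prefix of $P_i(\ell_j)^\omega$.

A word *closes* $\ell$ if it contains an event that does not occur in $\ell$ but shares a site with an event of $\ell$. A relay is *alphabetic* if $h_{j+1}$ closes $\ell_j$ for all $j$. This condition implies (R2).

By (R1), a plant can compare the numbers of repetitions of consecutive loops. By (R2), each of these numbers is visible in the log.

The strategy has *type III* if it has a relay, *type II* if it has a flanked fork but no relay, and *type I* otherwise.

**Example 1.** The threshold strategy of [1] has no loops and has type I. Now let $E_1=\{a,b,e\}$ and $E_2=\{c\}$, with a synchronization exactly when $e$ occurs. The fork $(a,b)$ is flanked by $c$. One of any two independent loops is a power of $c$, and such a loop cannot satisfy (R2). This strategy has type II. If $b$ also triggers, it has type I, although both buffers remain unbounded.

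**Example 2.** Take three sites and the disjunctive rule. Event $a_j$ is observed only by site $j$, and event $c_j$ by the other two sites. Sites 1, 2, and 3 make a request when their records cease to be prefixes of words in
$$(a_1^*c_2c_3)^*,\qquad(c_1a_2^*c_3)^*,\qquad(a_3^*c_1c_2)^*,$$
respectively. With indices modulo 3, the words $\ell_j=a_j$ and $h_j=c_j$ form a relay.

A loop containing some $c_j$ contains all three of them, so it is independent of no loop. The remaining loops use only $a_1,a_2,a_3$ and commute up to equivalence. Hence this strategy has type III but no flanked fork.

**Lemma 2.** A strategy with a double fork has a relay.

*Proof.* Use period two, with $\ell_1=u$, $h_1=(v')^n$, $\ell_2=u'$, and $h_2=v^n$. Condition (R1) is immediate. At some site, $P_i(u)$ and $P_i(v)$ do not commute. By (K5), $P_i(v)^n$ is not a prefix of $P_i(u)^\omega$ for large $n$. The same argument applies to $u',v'$. ∎

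A word is *$L$-simple* if each of its projections is a product of at most $L$ powers of words of length at most $L$.

**Lemma 3.**

1. If there is no flanked fork, every flanked word is $2N$-simple.
2. If there is no double fork, $h\perp g$, and $hg$ is readable, then $h$ or $g$ is $2N$-simple.

*Proof.* Let $h$ be readable from $q$, and suppose that no state on its path has a fork over $\operatorname{alph}(h)$. We show that $h$ is $2N$-simple.

By repeatedly cutting at the last visit to the current state, write $h=y_1\sigma_1y_2\cdots\sigma_{r-1}y_r$, where $r\le N$ and each $y_a$ is empty or a loop. Suppose $P_i(y_a)\ne\epsilon$. Keep one transition of $y_a$ that site $i$ observes, and shorten the paths before and after it. This gives a loop $y'$ at the same state, with $|y'|<2N$ and $P_i(y')\ne\epsilon$. Since there is no fork, $P_i(y_a)$ commutes with $P_i(y')$. By (K5), it is a power of a word of length less than $2N$. Hence $h$ is $2N$-simple.

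Thus a readable word that is not $2N$-simple passes through a fork over its own alphabet. By Lemma 1, loops persist while independent events are read. If the word is flanked, the fork is therefore flanked. If both $h$ and $g$ in 2) pass through such forks, reading the two corresponding prefixes leads to a double fork. ∎

### B. Chains and Narrow Factorizations

A *chain* is a finite sequence $(q_j,\ell_j,h_j)_{j=1}^n$ with the following properties. Each $\ell_j$ is a connected loop at $q_j$. Each $h_j$ is readable from $q_j$ and independent of $\ell_j$. For $j<n$, we have $q_j\cdot h_j=q_{j+1}$ and $\ell_j\perp\ell_{j+1}$. The *label* of the chain is $h_1\cdots h_n$.

We fix the constants
$$k=N4^{|\Sigma|}+3,\qquad\mu=(|\Sigma|+2)N,\qquad K=|\Sigma|(2\mu+1).$$

**Lemma 4.** Suppose there is no alphabetic relay. For every chain, there is a chain of length at most $k$ that has an equivalent label and uses only loops of the original chain.

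*Proof.* Choose a shortest chain with an equivalent label and loops among the original ones, and let $n$ be its length. We claim that $h_{j+1}\ell_{j+2}$ closes $\ell_j$ for $2\le j\le n-2$.

Suppose not, and put $\Gamma=\operatorname{alph}(\ell_j)$. Every event of $h_{j+1}\ell_{j+2}$ is then in $\Gamma$ or independent of $\Gamma$. Hence $h_{j+1}\equiv gg'$ with $g\in\Gamma^*$ and $g'\perp\Gamma$. Since $\ell_{j+2}$ is connected, there are two cases.

- If $\ell_{j+2}\perp\Gamma$, replace the entries $j,j+1,j+2$ by $(\ell_j,h_jg')$ and $(\ell_{j+2},gh_{j+2})$.
- If $\ell_{j+2}\in\Gamma^*$, replace the entries $j-1,\dots,j+2$ by $(\ell_{j-1},h_{j-1}g)$ and $(\ell_{j+2},h_jg'h_{j+2})$.

The states of the new entries are those reached by the new words. The independence conditions hold because $\ell_{j-1}$, $h_j$, and $g'$ are independent of $\Gamma$. The label is unchanged up to equivalence, and Lemma 1 shows that $\ell_{j+2}$ is a loop at its new state. This contradicts minimality and proves the claim.

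For $j<n$, put $\hat h_j=h_j\ell_{j+1}$. This word leads from $q_j$ to $q_{j+1}$ and is independent of $\ell_j$. If $n>k$, two indices $3\le a<b\le n-1$ have the same triple
$$(q_j,\operatorname{alph}(\ell_{j-1}),\operatorname{alph}(\ell_j)).$$
Repeat $(q_j,\ell_j,\hat h_j)_{j=a}^{b-1}$ periodically. Independence and closing depend only on alphabets, so they also hold where one period joins the next. The result is an alphabetic relay, a contradiction. ∎

The *cut $t$* of a word separates its first $t$ occurrences from the rest. It is *$c$-wide* if there are concurrent sets of at least $c$ occurrences each, one before the cut and one after it. A factorization $w=y_1\cdots y_n$ is *$c$-narrow* if none of the cuts between its factors is $c$-wide.

**Lemma 5.** Let $w=w_1w_2w_3$ be readable, and suppose all cuts from $p=|w_1|$ to $p'=|w_1w_2|$ are $K$-wide. Then there is a chain over $\operatorname{alph}(w)$ whose label is equivalent to $xw_2y$ for some words $x,y$.

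*Proof.* Let $W_t$ be the set of the first $t$ occurrences of $w$. A *strand* is a set of occurrences of a single event, so it is totally ordered. A *track* is a sequence $S_1,\dots,S_n$ of strands, each with at least $N$ elements, such that:

- $S_1\subseteq W_p$;
- consecutive strands are concurrent;
- if $i<j$, no element of $S_j$ is $\preceq$ an element of $S_i$.

A strand is *reached* if it contains the last strand of some track.

*Step 1: If $S$ is reached and $T$ is a strand concurrent with $S$ with $|T|\ge\mu$, then $T$ is reached.*

Take a shortest track with $S_n\subseteq S$. For $i\le n-2$, the strands $S_i$ and $S_n$ are not concurrent, since otherwise those between them could be deleted. So some element of $S_i$ is below an element of $S_n$.

Call $i$ *high* if some element of $T$ is $\preceq$ an element of $S_i$. The index $n$ is not high. Two high indices $i<i'\le n-2$ cannot carry the same event. Otherwise $S_i$ would lie entirely below $S_{i'}$, and an element of $T$ would be below an element of $S_n$. Hence there are at most $|\Sigma|+1$ high indices.

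Let $T_j$ consist of the elements of $T$ that are $\preceq$ some element of $S_1\cup\dots\cup S_j$. Put $T_0=\emptyset$ and $T_{n+1}=T$. This sequence grows at most $|\Sigma|+2$ times, so some $T'=T_j\setminus T_{j-1}$ has at least $N$ elements.

If $j=1$, then $T'\subseteq W_p$ is a track by itself. Suppose $j>1$. No element of $T'$ is $\preceq$ an element of $S_1\cup\dots\cup S_{j-1}$. Moreover, no element of $S_{j-1}$ is $\preceq$ an element of $T'$. For $j=n+1$, this holds by assumption. For $j\le n$, it holds because each element of $T'$ is $\preceq$ an element of $S_j$, which is concurrent with $S_{j-1}$. Thus $S_1,\dots,S_{j-1},T'$ is a track.

*Step 2: Some track ends outside $W_{p'}$.*

A *bridge at $t$* is a pair $(S,S')$ of concurrent strands, each with at least $2\mu$ elements, such that $S\subseteq W_t$ and $S'\cap W_t=\emptyset$. If either strand is reached, repeated use of Step 1 shows that every subset of either strand with at least $\mu$ elements is reached. We then call the bridge reached.

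Let $(S,S')$ be a reached bridge at $t$, and let $(T,T')$ be another bridge at $t$. Denote by $S^-$ and $S^+$ the lowest and highest $\mu$ elements of $S$, and similarly for $T$.

- If $S^-$ and $T^-$ are concurrent, then $T^-$ is reached.
- Suppose an element of $S^-$ is $\preceq$ an element of $T^-$. Each element of $T^+$ is then above an element of $S$, so it is below no element of $S'$. It is above none either, since $W_t$ is an ideal. Thus $T^+$ is concurrent with $S'$ and is reached.
- In the remaining case, $S^+$ is concurrent with $T'$ by symmetry, so $T'$ is reached.

Hence, if one bridge at $t$ is reached, all are.

A $K$-wide cut $t$ has a bridge whose strands have at least $2\mu+1$ elements. Removing occurrence $t+1$ from it, if necessary, gives a bridge at both $t$ and $t+1$. All bridges at $p$ are reached, since their first strands are tracks. By induction, all bridges at $p'$ are reached. The second strand of such a bridge gives the required track.

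*Step 3: Construction of the chain.*

For this track, put $H_j=\{e:\min S_j\preceq e\preceq\max S_j\}$. Consecutive sets $H_j$ are concurrent, $H_1\subseteq W_p$, and $H_n\cap W_{p'}=\emptyset$. Let $D_j$ be the ideal generated by $H_1\cup\dots\cup H_j$. By the third property of tracks, $H_j$ is disjoint from $D_{j-1}$, and it is then upward closed in $D_j$. Therefore
$$D_1\setminus H_1\subseteq D_1\subseteq D_2\setminus H_2\subseteq D_2\subseteq\cdots$$
are ideals. Some word equivalent to $w$ thus lists $H_1,\dots,H_n$ as contiguous factors in this order, with only elements of $W_p$ before $H_1$.

This word is readable and $|H_j|\ge N$, so each of these factors contains a loop. By Lemma 1, after reordering that loop we can select a connected loop within it. We obtain
$$w\equiv g_0\ell_1g_1\ell_2\cdots\ell_ng_n,$$
where $\ell_j$ is a connected loop at the state reached before it, and its occurrences lie in $H_j$.

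For $j\ge1$, write $g_j\equiv g'_jg''_j$, where $g''_j$ consists of the occurrences above some occurrence of $\ell_j$. Then $\ell_j\perp g'_j$. Concurrency of $H_j$ and $H_{j+1}$ gives $\ell_jg''_j\perp\ell_{j+1}$. Put
$$h_j=g''_{j-1}g'_j\ell_{j+1},\qquad\text{where }g''_0=\ell_{n+1}=\epsilon.$$
Then $w\equiv g_0\ell_1h_1\cdots h_ng''_n$ and $\ell_j\perp h_j$. By Lemma 1, $\ell_j$ is a loop at the state reached before $h_j$, so we have a chain.

The occurrences of $g_0\ell_1$ lie in $W_p$, and those of $g''_n$ lie outside $W_{p'}$. The label therefore contains all occurrences of $w_2$. Listing its occurrences in the order of $w$ gives a word $xw_2y$. ∎

**Proposition 1.** Suppose there is no alphabetic relay. Every readable word $w$ has a $K$-narrow factorization in which each factor is equivalent to a product of at most $k+2$ words. Each of these words is a single event or is flanked by a loop over $\operatorname{alph}(w)$.

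*Proof.* Split $w$ at all cuts that are not $K$-wide. A factor of length at least two has the form $\sigma w_2\sigma'$, where Lemma 5 applies to $w_2$. By Lemma 4, there is a chain over $\operatorname{alph}(w)$ with label $h_1\cdots h_n\equiv xw_2y$ and $n\le k$.

Sort the occurrences of each $h_j$ according to whether they belong to $x$, $w_2$, or $y$. This gives $h_j\equiv x_ju_jy_j$ and $w_2\equiv u_1\cdots u_n$. The word $u_j$ is readable from $q_j\cdot x_j$, where $\ell_j$ is still a loop. Hence $u_j$ is flanked by $\ell_j$. ∎

### C. Reordering Across Narrow Cuts

A *counting automaton* is an NFA over $\Sigma$, possibly with $\epsilon$-moves, whose transitions have weights in some $\mathbb N^d$. The weight of a path is the sum of its transition weights. Ordinary NFAs are the case of zero weights. The next lemma shows that, for a narrow factorization, it suffices to reorder within factors.

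**Lemma 6.** Fix $c\ge1$. From a counting automaton $B$, one can construct a counting automaton $B^c$ of size $O(|B|)$, containing a copy $\bar s$ of each state $s$ of $B$, with the following properties.

1. For each path of $B^c$ from $\bar s$ to $\bar s'$, there is a path of $B$ from $s$ to $s'$ with the same weight and an equivalent label.
2. Let $y_1\cdots y_n$ be a $c$-narrow factorization. For each path of $B$ from $s$ to $s'$ with label $v\equiv y_1\cdots y_n$, there is a path of $B^c$ from $\bar s$ to $\bar s'$ with the same weight and with label $y'_1\cdots y'_n$, where $y'_j\equiv y_j$.

*Proof.* Regard logs as elements of the direct product of the free groups on $E_1,\dots,E_m$. The states of $B^c$ are pairs $(s,\gamma)$, where $\gamma$ is a product of at most $4c$ elements $\Lambda(\sigma)^{\pm1}$. Put $\bar s=(s,1)$.

Reading $\sigma$ replaces $\gamma$ by $\gamma\Lambda(\sigma)$ and has weight zero. A transition of $B$ labeled $a\in\Sigma\cup\{\epsilon\}$ is simulated, with its weight, by an $\epsilon$-move that replaces $\gamma$ by $\Lambda(a)^{-1}\gamma$. After reading $w'$ and simulating $v$, the second component is $\Lambda(v)^{-1}\Lambda(w')$. This proves 1).

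For 2), let $y'_j$ list the occurrences of $y_j$ in the order of $v$, and put $w'=y'_1\cdots y'_n$. Let $I_j$ be the set of occurrences of $y_1\cdots y_j$. Let $V_t$ and $W'_t$ be the sets of the first $t$ occurrences of $v$ and $w'$.

Choose $j$ with $|I_{j-1}|\le t\le|I_j|$. The sets $I_{j-1}\setminus V_t$ and $V_t\setminus I_{j-1}$ are concurrent, and the first is no larger than the second. Narrowness gives $|I_{j-1}\setminus V_t|<c$. Similarly, $|V_t\setminus I_j|<c$.

The set $I_{j-1}\cup(V_t\cap I_j)$ is a prefix of $w'$ and differs from $V_t$ in fewer than $2c$ elements. Its size is therefore within $2c$ of $t$, so $|V_t\mathbin\triangle W'_t|<4c$. Cancelling the common ideal $V_t\cap W'_t$ expresses the second component after $t$ events of each word as a product of fewer than $4c$ elements. Thus $B^c$ can alternate between reading one event of $w'$ and simulating one event of $v$. ∎

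## IV. Verification of Opacity and Diagnosability

We first isolate the question behind diagnosability, using the twin construction of [4]. The *matching problem* asks whether two given NFAs, which accept only blocks, accept a pair of equivalent words.

**Lemma 7.** Diagnosability is decidable in polynomial time with an oracle for the matching problem.

*Proof.* Add to each plant state a bit recording whether a fault has occurred. Form a graph on pairs $(x,x')$ with $x'$ fault-free, starting from the pairs of initial states. Put an edge from $(x,x')$ to $(y,y')$ if there are strings from $x$ to $y$ and from $x'$ to $y'$ whose observable parts are equivalent blocks. Each edge is decided by one oracle call.

The plant is not diagnosable exactly when some reachable pair $(x,x')$ satisfies one of the following conditions:

- $x$ is faulty and the pair lies on a cycle;
- from $x$, there are strings with silent observable part that execute arbitrarily many events from faulty states.

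Either condition gives arbitrarily long undetected faults. Conversely, a faulty and a fault-free string with equal DO-projections define a path in the graph. If neither condition holds, this path visits each faulty pair at most once. Each block, and the final silent part, also contains boundedly many events after the fault. The delay is therefore bounded.

Both conditions are cycle tests. The second takes place in the product of the plant with a DFA for the silent words. ∎

We also need a numerical description of simple words. For a fixed $L$, let $z_1,\dots,z_d$ be the list of all nonempty words of length at most $L$, repeated $L$ times. An *exponent vector* of $y$ is a vector $n\in\mathbb N^{m\times d}$ such that
$$P_i(y)=z_1^{n_{i,1}}\cdots z_d^{n_{i,d}}\qquad(1\le i\le m).$$
Every $L$-simple word has an exponent vector, and words sharing one are equivalent. A fixed counting automaton produces exactly the exponent vectors of its input. It runs an NFA for $z_1^*\cdots z_d^*$ on each projection and counts completed factors.

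### A. Strategies of Type I

**Theorem 1.** Let $\Upsilon$ be a fixed order-insensitive finite-state strategy of type I. Then DO-ISO and DO-CSSO are in PSPACE, and diagnosability is decidable in polynomial time. Both opacity problems are PSPACE-complete if two blocks have different logs.

*Proof.* Put $c=K+1$ and $L=2Nk+2$. Apply Proposition 1 to a block without its last event, and append that event as a separate factor. By Lemma 3, every block has a $c$-narrow factorization into $L$-simple words.

*Testing simple factors.* For an NFA $B$, consider the set of exponent vectors of its accepted words. Taking a product with the counting automaton above shows that this set is the Parikh image of an NFA of polynomial size over a fixed alphabet.

Each linear set provided by (K2) is recognized by an NFA of polynomial size that reads vectors in binary, least significant digits first. This NFA guesses the digits of the coefficients and stores a carry vector. The carry has fixed dimension and polynomially bounded entries.

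It follows that we can test in polynomial time whether two NFAs accept words with a common exponent vector. By running subset constructions on the fly, we can also test in polynomial space whether a Boolean combination of polynomially many such sets of exponent vectors is nonempty.

*Diagnosability.* For an instance $B,B'$ of the matching problem, form a graph on pairs of states of $B$ and $(B')^c$. Join two pairs if the automata have corresponding paths whose labels share an exponent vector. The graph is computable in polynomial time. By Lemma 6 and the factorization of blocks, the instance is positive exactly when this graph has a path from an initial pair to a final pair. Lemma 7 now applies.

*Computing the relations $M(\tau)$.* Let $B$ simulate $G$ on the states $X\times(Q\cup\{\top\})$, treating unobservable events as $\epsilon$-moves. Its second component becomes $\top$ when a block has been read, after which only $\epsilon$-moves are allowed. For a word $y$, let $R(y)$ relate two states of $B^c$ if some word equivalent to $y$ leads from the first to the second. For a $c$-narrow factorization $\beta=y_1\cdots y_n$ of a block, Lemma 6 gives
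$$(x,x')\in M(\Lambda(\beta))\iff\bigl(\overline{(x,q_0)},\overline{(x',\top)}\bigr)\in R(y_1)\cdots R(y_n).\tag{1}$$

The marked words $y_1\#\cdots\#y_n$ that describe $c$-narrow factorizations of blocks form a regular language. Indeed, the causal order, and hence $c$-wideness, is definable in monadic second-order logic [23]. Let $\mathcal D$ be a DFA for this language. It depends only on $\Upsilon$.

Call $(e,e',R)$ *realizable* if some word $y$ having an exponent vector leads $\mathcal D$ from $e$ to $e'$ and satisfies $R(y)=R$. This is a Boolean combination of conditions on the exponent vector, one for $\mathcal D$ and one for each pair of states of $B^c$. It can therefore be tested in polynomial space.

To decide whether a given relation equals $M(\tau)$ for some block log $\tau$, guess realizable triples one at a time, with a $\#$-transition between consecutive ones. Store only the state of $\mathcal D$ and the product of the relations. When $\mathcal D$ accepts, evaluate (1). Every accepted sequence describes a narrow factorization of a block, and every block arises in this way. By Savitch's theorem, the test is in PSPACE.

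*Opacity.* DO-CSSO fails exactly when some sequence of relations $M(\tau)$ maps the initial estimate to a nonempty subset of $X_S$. DO-ISO fails exactly when some such sequence maps $X_S$ to a nonempty set and $X_0\setminus X_S$ to the empty set. Both searches need polynomial space.

For hardness, centralized initial-state and current-state opacity are PSPACE-hard with two observable events [5]. Replace these events by two blocks with different logs, using fresh intermediate states. The coordinator then receives exactly the centralized observation. ∎

### B. Diagnosability Without Relays

A flanked word in a strategy of type II need not be simple. However, in Proposition 1 it uses fewer events than the whole word, which permits an induction on the alphabet.

For a counting automaton $B$, let $B(v)$ be the set of weights of accepting paths labeled $v$. For $T\subseteq\Sigma^*$, put
$$J_T(B,B')=\bigcup_{v\in T,\ v'\equiv v}B(v)\times B'(v').$$

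**Definition 5.** The set $T$ is *tame* if an algorithm, given $B$ and $B'$, computes a semilinear set $S$ with
$$J_T(B,B')\subseteq S\subseteq J_{\Sigma^*}(B,B').$$

Finite sets are tame by (K1). Subsets and finite unions of tame sets are tame.

**Lemma 8.** If $V$ is tame and $c$ is fixed, the set of words with a $c$-narrow factorization into words of $V$ is tame.

*Proof.* Form a graph on pairs of states of $B$ and $(B')^c$. Label each edge by the semilinear set supplied for $V$, using its endpoints as initial and final states. Add the labels along each path from an initial pair to a final pair, and take the union over all such paths. State elimination and (K1) make this union effectively semilinear. The two required inclusions follow from the two parts of Lemma 6. ∎

**Lemma 9.** Suppose there is no double fork. Let $U$ be tame and closed under equivalence, and fix $r\ge1$. Then the set of readable words equivalent to a product of $r$ words of $U$ is tame.

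*Proof.* Let $v\equiv u_1\cdots u_r$ be readable, with $u_a\in U$. Give color $a$ to the occurrences of $u_a$. Along $v$, the colors seen by each site are nondecreasing. Hence $v$ splits into at most $mr$ *phases*. In each phase, every site has one assigned color and sees only that color, and its assigned colors are nondecreasing from phase to phase.

Within a phase, the subwords of different colors are independent. By Lemma 3, all but at most one are $2N$-simple. Choose a *main color* for the phase so that the subwords of all other colors are $2N$-simple.

A *plan* for $B$ specifies the number of phases, the nondecreasing site colors, and the main colors. It also specifies the states of $B$ at the phase boundaries, beginning with an initial state and ending with a final one. There are finitely many plans. In a given phase, an event is *allowed with color $a$* if all sites observing it have color $a$.

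For a plan and a color $a$, construct a counting automaton $B_a$ that goes through the phases in order. In each phase it reads only events allowed with color $a$.

- If $a$ is not the main color, it outputs an exponent vector, for $L=2N$, of what it reads.
- If $a$ is the main color, it simulates $B$ between the specified states and outputs the weights of $B$. It takes events of color $a$ from its input and guesses allowed events of other colors by $\epsilon$-moves. For each other color, it also outputs an exponent vector of the guessed subword.

Separate coordinates are used for different phases and colors. Construct automata $B'_a$ in the same way from a plan for $B'$.

Apply tameness of $U$ to each pair $(B_a,B'_a)$, and take the product of the resulting sets. Require that, in every phase of either plan, the two exponent vectors reported for each non-main color agree. Then sum the simulated weights of $B$, and separately those of $B'$. Finally, take the union over all pairs of plans. This gives an effectively semilinear set $S$.

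If $v\equiv v'\equiv u_1\cdots u_r$ are readable, their subwords of color $a$ are both equivalent to $u_a$. The phase decomposition therefore gives $B(v)\times B'(v')\subseteq S$.

Conversely, an element of $S$ comes from words $v_a\equiv v'_a$ accepted by $B_a$ and $B'_a$, with matching exponent vectors. Concatenating the simulated words of the phases gives a word $v$ accepted by $B$ with the stated weight. In a phase where site $i$ has color $a$, it sees the same record in $v$ as in $v_a$. In other phases it sees nothing of $v_a$. Since its colors are nondecreasing,
$$P_i(v)=P_i(v_1)\cdots P_i(v_r).$$
The corresponding word $v'$ for $B'$ satisfies the analogous identity. Hence $v\equiv v'$, and $S\subseteq J_{\Sigma^*}(B,B')$. ∎

**Theorem 2.** Let $\Upsilon$ be an order-insensitive finite-state strategy with no alphabetic relay and no double fork. Then diagnosability is decidable. In particular, it is decidable for types I and II.

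*Proof.* For $\Gamma\subseteq\Sigma$, let $T_\Gamma$ be the set of readable words over $\Gamma$. We prove by induction on $|\Gamma|$ that it is tame. The set $T_\emptyset=\{\epsilon\}$ is tame. For nonempty $\Gamma$, the set
$$U=\{\epsilon\}\cup\Gamma\cup\bigcup_{\Gamma'\subsetneq\Gamma}T_{\Gamma'}$$
is tame by induction and is closed under equivalence.

A word over $\Gamma$ that is flanked by a loop over $\Gamma$ omits the events of that loop, so it belongs to $U$. By Proposition 1, each word of $T_\Gamma$ has a $K$-narrow factorization into readable words equivalent to products of $k+2$ words of $U$. Lemmas 9 and 8 show that $T_\Gamma$ is tame.

A block is a readable word followed by one event, and this factorization is $2$-narrow. The set of blocks is therefore tame by Lemma 8. For NFAs accepting only blocks, the two bounds in Definition 5 coincide, so an emptiness test decides the matching problem. Lemma 7 then decides diagnosability. The last assertion follows from Lemma 2. ∎

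### C. Undecidability

**Theorem 3.** Let $\Upsilon$ be a fixed order-insensitive finite-state strategy. If it has a flanked fork or a relay, then DO-ISO and DO-CSSO are undecidable. If it has a relay, then diagnosability is undecidable.

*Proof.* Write $[L]$ for the closure of $L$ under equivalence.

*From languages to plants.* Fix $q\in Q$, and choose a block $\alpha\alpha'$ with $q_0\cdot\alpha=q$. If $y$ is empty or a loop at $q$, then $\alpha y\alpha'$ is a block.

Let $L,L'$ be regular sets of such words. Form a plant as the disjoint union of NFAs for $\alpha L\alpha'$ and $\alpha L'\alpha'$. Give each branch one initial state and one final state without outgoing transitions, and remove all other useless states.

If the initial state of the first branch is secret, DO-ISO holds exactly when $[L]\subseteq[L']$. The same is true of DO-CSSO if the final state of that branch is secret.

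For diagnosability, let the first branch execute an unobservable fault after its final state. Then let both branches repeat a fixed block forever. A fault-free string with two synchronizations must belong to the second branch. Hence the plant is diagnosable exactly when $[L]\cap[L']=\emptyset$.

*Flanked forks.* Let $(u,v)$ be a fork at $q$ flanked by $\ell$. Map $a,b,c$ to $u,v,\ell$. Some site sees noncommuting projections of $u$ and $v$, and this site sees nothing of $\ell$. By (K5), the log of the image of a word determines its projection on $\{a,b\}$. The total length then determines its number of $c$'s. Conversely, these two data determine the log, since $\ell\perp uv$. Thus (K3) reduces to inclusion.

*Relays.* Let $r$ be an even period of the relay. For $x=(x_1,\dots,x_n)\in\mathbb N^n$, where $n$ is a positive multiple of $r$, put
$$W(x)=\ell_1^{x_1}h_1\ell_2^{x_2}h_2\cdots\ell_n^{x_n}h_n\,h_1\cdots h_r.$$
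This word, and every word equivalent to it, is a loop at $q_1$.

We claim that $W(x)\equiv W(x')$ implies $x=x'$. If one sequence is a proper prefix of the other, the words have different lengths. Otherwise, suppose $j$ is the first index at which they differ. Cancel the common prefix, and take the site $i$ given by (R2) for $j$. By (R1), the remaining projection of $W(x)$ begins with
$$P_i(\ell_j)^{x_j}P_i(h_{j+1}).$$
By (R2), the position of its first disagreement with $P_i(\ell_j)^\omega$ determines $x_j$. The same holds for $x'_j$, a contradiction.

Next, (R1) gives
$$\ell_j^{a}h_j\ell_{j+1}^{b}h_{j+1}\equiv h_j\ell_j^{a}\ell_{j+1}^{b}h_{j+1}.$$
Up to equivalence, a regular language can impose any semilinear condition on $(a,b)$. For a linear set with base $(a_0,b_0)$ and periods $(a_t,b_t)$, use $\ell_j^{a_0}\ell_{j+1}^{b_0}\prod_t(\ell_j^{a_t}\ell_{j+1}^{b_t})^*$ between $h_j$ and $h_{j+1}$. An NFA that remembers $j$ modulo $r$ can impose such conditions on disjoint consecutive pairs of exponents.

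Take an instance $(g,x_0)$ of (K4), and define the semilinear relation
$$R=\{(a,g(a)):a>1\}\cup\{(1,1)\}.$$
We can construct regular languages $L_1,L_2,L_3$ consisting, up to equivalence, of the words $W(x)$ that satisfy the following conditions:

- for $L_1$: $x_{2j-1}=x_{2j}$ for all $1\le j\le n/2$;
- for $L_2$: $x_1=x_0$, $x_n=1$, and $(x_{2j},x_{2j+1})\in R$ for all $1\le j<n/2$;
- for $L_3$: at least one condition of $L_2$ fails.

A sequence satisfies the conditions of both $L_1$ and $L_2$ exactly when it lists the orbit of $x_0$, each term twice, until it reaches and stays at $1$. By the claim, the orbit contains $1$ if and only if $[L_1]\cap[L_2]\ne\emptyset$. The same condition is equivalent to $[L_1]\not\subseteq[L_3]$. Thus disjointness and inclusion are both undecidable. ∎

### D. The Classification

**Theorem 4.** For every fixed order-insensitive finite-state strategy, exactly one of the following holds.

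1. It has type I. DO-ISO and DO-CSSO are in PSPACE, and diagnosability is decidable in polynomial time.
2. It has type II. DO-ISO and DO-CSSO are undecidable, and diagnosability is decidable.
3. It has type III. All three problems are undecidable.

All three types occur, and the type is computable from the request automata and the rule $f$.

*Proof.* Theorems 1–3 and Examples 1 and 2 give everything except computability of the type.

A strategy has a relay exactly when it has an alphabetic relay or a double fork. One direction is Lemma 2. For the other, a strategy with neither has decidable diagnosability by Theorem 2, so it has no relay by Theorem 3.

For $q\in Q$, $\Gamma\subseteq\Sigma$, and a site $i$, the projections of the loops at $q$ over $\Gamma$ form an effectively regular language. If it contains a nonempty word with primitive root $z$, its words commute exactly when it is contained in $z^*$. Thus the existence of a fork at $q$ over $\Gamma$ is decidable. Enumerating pairs of independent alphabets detects flanked forks and double forks.

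For alphabetic relays, form a finite graph on triples $(q,\Gamma^-,\Gamma)$ such that some loop at $q$ has alphabet $\Gamma$. Put an edge to $(q',\Gamma,\Gamma')$ if $\Gamma\perp\Gamma'$ and some word independent of $\Gamma$ leads from $q$ to $q'$ and closes the words with alphabet $\Gamma^-$. Each edge is a regular nonemptiness test. An alphabetic relay exists exactly when this graph has a cycle. ∎

**Remark 2.** For type I, the proof of Theorem 1 computes the finite set of relations $M(\tau)$. The estimators of [1] can therefore be constructed with these relations as transition labels, even when the CSS structure is infinite. For types II and III, no algorithm computes this set from the plant, since it would decide opacity.

Without shared events, the criterion can be read off the individual sites.

**Corollary 1.** Suppose the strategy is finite-state, the sets $E_i$ are pairwise disjoint, and $f$ is the disjunction. Let $Z_i$ be the set of records on which site $i$ has not yet made a request, and suppose each such record can be extended to a request.

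1. DO-ISO and DO-CSSO are undecidable exactly when some $Z_i$ has exponential growth and another $Z_j$ is infinite.
2. Diagnosability is undecidable exactly when two of the languages $Z_i$ have exponential growth.

*Proof.* Here $Q$ is the product of the sets of local states reached by the $Z_i$. The language $Z_i$ is infinite exactly when these states carry a loop. It has exponential growth exactly when one of them carries two noncommuting loops [24]. The conditions in 1) and 2) thus describe flanked forks and double forks, respectively.

It remains to show that a relay gives a double fork. Let $r\ge2$ be a period, and take the site $i$ given by (R2) for $j$. The local loops $P_i(\ell_j)$ and $P_i(h_j\cdots h_{j+r-1})$ do not commute, because the second begins with $P_i(h_{j+1})$. By (R1), the sites obtained for $j$ and $j+1$ differ. Hence two sites have exponential growth. ∎

## V. Conclusions

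We have determined which order-insensitive finite-state synchronization strategies admit verification of opacity and diagnosability under the DO-based protocol. Relays are the only obstruction for diagnosability, and relays and flanked forks are the only obstructions for opacity. Whenever opacity is decidable for a fixed strategy in this class, it is in PSPACE, even if the buffers are unbounded.

The classification does not cover rules for which triggering depends on the interleaving of independent events. Our complexity bounds also treat the strategy as fixed. The complexity when the strategy is part of the input, and the exact complexity of diagnosability for type II, are left open.
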